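# Clustering and slow dynamics begin exactly at the spinodal in the dense stochastic block model and a mean-field Potts glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior of probabilistic low-rank matrix estimation, for a semidefinite signal with a finitely supported prior and a smooth output channel. We prove that the Franz–Parisi free energy equals the Bethe free energy at the largest fixed point of state evolution, even when that point is only metastable. If the point is a strict local maximum of the Bethe free energy, it also gives the equilibrium autocorrelation of Glauber dynamics at all diverging subexponential times. For the dense stochastic block model this locates the dynamical glass transition exactly. Above the spinodal noise level there are no clusters, and the equilibrium dynamics decorrelates in a bounded number of sweeps. Between the static and spinodal levels the posterior shatters into exponentially many separated clusters, and decorrelation takes exponential time. This interval is nonempty for every number of groups $r\ge5$. The same holds for the mean-field Potts glass with a specific antiferromagnetic mean coupling.

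## I. Introduction

State evolution for a low-rank estimation problem can have several fixed points. The smallest describes message passing, and the one with the highest free energy describes the Bayes-optimal estimator. This paper is about the largest. Statistical physics predicts that it governs the geometry of the posterior and the speed of Monte Carlo sampling, even when it has no effect on the mutual information.

We use the model of Lesieur, Krzakala and Zdeborová [1]. The signal is
$$W=\frac1{\sqrt n}XX^\top,$$
where the rows $x_1,\dots,x_n$ of $X$ are independent samples from a prior $P$ with finite support $\mathcal X\subset\mathbb R^d$. A semidefinite matrix $K$ between the two factors can be absorbed into the prior and the sign of $W$. For $i<j$ we observe independent variables $Y_{ij}\sim P_{\rm out}(\cdot|W_{ij})$. Put
$$g(y,w)=\log\frac{P_{\rm out}(y|w)}{P_{\rm out}(y|0)},\qquad S_{ij}=\partial_wg(Y_{ij},0).$$

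Throughout, the channel is *admissible*: either it adds Gaussian noise, or the first three $w$-derivatives of $g$ are bounded uniformly in $y$ for $w$ near $0$. It may depend on $n$, provided these bounds are uniform and its Fisher information at $0$ tends to $\lambda=1/\Delta\in(0,\infty)$.

The posterior is
$$\mu_Y(\sigma)=\frac1Z\,e^{H(\sigma)}\prod_iP(\sigma_i),\qquad H(\sigma)=\sum_{i<j}g\Big(Y_{ij},\frac{\sigma_i\cdot\sigma_j}{\sqrt n}\Big).\tag{1}$$
The overlap of two $n\times d$ matrices is $R(\sigma,\tau)=\sigma^\top\tau/n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $|R|=(R^\top R)^{1/2}$.

In *Glauber dynamics* each row is resampled at rate one from its conditional law under $\mu_Y$, so one unit of time is one sweep. We start from $X(0)=X$. By Bayes' rule this is a start from equilibrium. The autocorrelation of the low-rank matrix is
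$$C(t)=\|R(X(0),X(t))\|^2=\frac1{n^2}\big\langle X(0)X(0)^\top,X(t)X(t)^\top\big\rangle .$$

### A. Examples

- **Sparse PCA and submatrix localization**, when the factors have discrete entries.

- **The dense stochastic block model with $r$ equal groups.** The prior is uniform on the $r$ vectors $e_a-\mathbf 1/r$, which span a space of dimension $d=r-1$. We call it the *Potts prior*. Edge probabilities $p_{\rm out}$ and $p_{\rm in}=p_{\rm out}+\kappa/\sqrt n$ give an admissible channel with $\Delta=p_{\rm out}(1-p_{\rm out})/\kappa^2$.

- **The mean-field Potts glass.** Take the Potts prior and the Gaussian channel in (1), but let $Y$ be pure noise. Up to a constant,
$$H(\sigma)=\sum_{i<j}\Big(\frac{\beta\,G_{ij}}{\sqrt n}-\frac{\beta^2(r-2)}{2rn}\Big)\mathbf 1\{\sigma_i=\sigma_j\},\qquad\beta^2=1/\Delta,\tag{2}$$
with standard Gaussian $G_{ij}$. The negative mean coupling suppresses ferromagnetic order.

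### B. Contribution and closely related work

For the block model with $r>4$, reference [1] predicts four phases, separated by noise levels $\Delta_c<\Delta_{\rm static}<\Delta_{\rm spinodal}$. The meaning of $\Delta_{\rm static}$ follows from the proofs of the replica formula [2, 3] and of channel universality [4]. Algorithmic thresholds such as $\Delta_c$ are supported by low-degree lower bounds; see [5]. The third level is predicted to separate an undetectable phase with clusters from one without. The free energy has no singularity there, so the replica formula cannot detect it.

We prove this third prediction, on both sides of the threshold and for each fixed $r$. For the Potts glass [6] it is the dynamical transition predicted in [7, 8]. The heuristic links to a constrained free energy and to the melting of a planted state come from [9] and [10].

The closest rigorous results concern $p$-spin glasses [11–15]. They establish shattering for large $p$, or in part of the predicted temperature range. On sparse graphs, relaxation times are related to point-to-set correlations in [16]. We know of no earlier result that locates the exact onset of shattering in a fully connected spin glass of fixed order with a discontinuous transition.

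Two arguments are new. The first computes the free energy of a *metastable* state exactly, by recognizing the fluctuations inside it as the likelihood ratio of a second, undetectable, estimation problem. The second is a cavity method for slowly varying observables. It bounds the autocorrelation by state evolution without solving any dynamical mean-field equations.

We also borrow several tools:

- The upper bound on the constrained free energy is a matrix version of the one in [17].
- Conditioning on a message passing iteration is due to Bolthausen [18].
- The use of many replicas with a common overlap is due to Subag [19].
- We use the planted-to-null transfer of [20], the random partitions of [21], and the pinning lemma of [22].
- Deriving shattering from a Franz–Parisi barrier follows [12].

## II. State evolution and the posterior

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for some $c>0$ and all large $n$.

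### A. State evolution

For $A\succeq0$ let
$$\mathcal Z(A,B)=\sum_{s\in\mathcal X}P(s)\,e^{B\cdot s-s\cdot As/2}.$$
Let $f(A,B)$ and $v(A,B)$ be the mean and covariance of the law proportional to the summand. Take $B=Ax+A^{1/2}\zeta$, with $x\sim P$ and $\zeta$ standard Gaussian, and set $\psi(A)=\mathbb E\log\mathcal Z(A,B)$. With $A=\lambda Q$, the state evolution map and the Bethe free energy are
$$T(Q)=\mathbb E ff^\top,\qquad \Phi(Q)=\psi(\lambda Q)-\frac\lambda4\|Q\|^2 .$$
Both are defined on the positive semidefinite cone. We use the standard identities [23]
$$\nabla\psi(\lambda Q)=\tfrac12T(Q),\qquad \mathrm dT(Q)[D]=\lambda\,\mathbb E[vDv].\tag{3}$$
They show that $\psi$ is convex and that $T$ is monotone in the semidefinite order. Convexity gives
$$\Phi(T(Q))-\Phi(Q)\ge\frac\lambda4\|T(Q)-Q\|^2.\tag{4}$$

Let $\rho=\mathbb Exx^\top$. Since $T\preceq\rho$, the function $\Phi$ tends to $-\infty$ at infinity, and the iterates of $T$ from $\rho$ decrease to the largest fixed point $Q^+$. This is the fixed point reached from the informative initialization of [1].

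Call a fixed point $Q$ *dominant* if $\Phi(U)<\Phi(Q)$ for all $U\succeq Q$ with $U\ne Q$. It need not be a global maximum. The set $\{U\succeq Q^+\}$ is invariant under $T$, so by (4) any maximizer of $\Phi$ on it is a fixed point. Hence **$Q^+$ is always dominant**.

### B. The free energy around the signal

Let $Z(\mathcal R)$ be the part of $Z$ that comes from configurations with $R(\sigma,X)\in\mathcal R$. Let $Z_k(Q,\varepsilon)$ be the part of $Z^k$ that comes from tuples $(\sigma^1,\dots,\sigma^k)$ in which all $R(\sigma^a,X)$, and all $R(\sigma^a,\sigma^b)$ with $a\ne b$, lie within $\varepsilon$ of $Q$.

**Theorem 1.** *Fix a finitely supported prior, an admissible channel and $\delta>0$.*

*(a) For every set $\mathcal R$ of $d\times d$ matrices, w.o.p.*
$$\tfrac1n\log Z(\mathcal R)\le\sup_{R\in\mathcal R}\Phi(|R|)+\delta .$$

*(b) If $Q$ is a dominant fixed point, then for every $k\ge1$ and $\varepsilon>0$, w.o.p.*
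$$\tfrac1n\log Z_k(Q,\varepsilon)\ge k\Phi(Q)-\delta .$$

The proof is in Appendices A and B.

### C. Glauber dynamics

**Theorem 2.** *Fix a finitely supported prior and an admissible channel, and let $t_n\to\infty$ at any rate.*

*(a) For every $\delta>0$, $\mathbb P\big(C(t_n)>\|Q^+\|^2+\delta\big)\to0$.*

*(b) If $Q^+$ is a strict local maximum of $\Phi$ on the positive semidefinite cone and $\log t_n=o(n)$, then $C(t_n)\to\|Q^+\|^2$ in probability.*

Since $t_n$ may diverge arbitrarily slowly, the plateau is reached to any given accuracy in a number of sweeps independent of $n$. Its height depends on the channel only through $\Delta$. Part (a) is proved in Appendix C and part (b) in Appendix D.

### D. Remark about pure noise

In the *pure noise model* the $Y_{ij}$ are drawn from $P_{\rm out}(\cdot|0)$, and then $X$ is drawn from $\mu_Y$. The appendices also prove the following.

**Proposition 3.** *If $\Phi(Q)<0$ for all $Q\ne0$, then Theorems 1 and 2 hold in the pure noise model.*

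## III. Phase diagram for symmetric clustering

For the Potts prior, $\rho=I/r$ and $T(bI/r)=\mathcal M(b/\Delta)\,I/r$. Here, as in [1],
$$\mathcal M(x)=\frac r{r-1}\left[\mathbb E\,\frac{e^{x/r+u_1}}{e^{x/r+u_1}+\sum_{a=2}^re^{u_a}}-\frac1r\right],$$
with independent $u_a\sim\mathcal N(0,x/r)$. Thus $Q^+=b_{\rm far}I/r$, where $b_{\rm far}$ is the largest solution of $b=\mathcal M(b/\Delta)$. Define
$$\Delta_{\rm spinodal}=\sup_{x>0}\frac{\mathcal M(x)}x,\qquad\Delta_{\rm static}=\inf\{\Delta:\ \Phi(Q)\le0\text{ for all }Q\succeq0\}.$$
The second is the information-theoretic threshold [3]. It is evaluated in [1] among multiples of the identity, a restriction that we do not impose.

Call $\Delta<\Delta_{\rm spinodal}$ *regular* if $\mathcal M(b/\Delta)>b$ for all $b$ slightly below $b_{\rm far}$. This can fail only at critical values of the nonconstant analytic function $\mathcal M(x)/x$, so at most countably many $\Delta$ are irregular. The predicted complexity is
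$$\Sigma=-\Phi(Q^+)=\frac{r-1}{2r^2\Delta}\int_0^{b_{\rm far}}\big(u-\mathcal M(u/\Delta)\big)\,du .$$

A *$c$-clustering* of $\mu_Y$ is a family of sets, called clusters, with three properties:

1. Distinct clusters are at Hamming distance at least $cn$.
2. Their total weight is at least $1-e^{-cn}$.
3. Two independent samples from $\mu_Y$ conditioned on any one cluster satisfy $\mathbb E\|R\|^2\ge c$.

**Theorem 4.** *Take the Potts prior with $r\ge2$ and an admissible channel.*

*(i) If $\Delta>\Delta_{\rm spinodal}$, then $C(t_n)\to0$ in probability whenever $t_n\to\infty$. For every $c>0$, the probability that $\mu_Y$ has a $c$-clustering tends to zero.*

*(ii) If $\Delta<\Delta_{\rm spinodal}$, there is $c>0$ such that $\mu_Y$ has a $c$-clustering w.o.p., and $\mathbb EC(t)\ge c$ for all $t\le e^{cn}$ and large $n$. If $\Delta$ is regular, $t_n\to\infty$ and $\log t_n=o(n)$, then*
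$$C(t_n)\to(r-1)\,b_{\rm far}^2/r^2\quad\text{in probability}.$$

*(iii) If $\Delta_{\rm static}<\Delta<\Delta_{\rm spinodal}$, every cluster in (ii) can be taken to have weight at most $e^{-cn}$. If $\Delta$ is also regular, then $\Sigma>0$, and for every $\delta>0$ the following hold w.o.p.:*

- *For some $c=c(\delta)>0$ there is a $c$-clustering with all weights at most $e^{-n(\Sigma-\delta)}$.*
- *For fixed $b<b_{\rm far}$ close enough to $b_{\rm far}$,*
$$e^{-n(\Sigma+\delta)}\le\mu_Y\{\sigma:\ |R(\sigma,X)|\succ bI/r\}\le e^{-n(\Sigma-\delta)}.\tag{5}$$

*(iv) If $r\ge5$, then $\Delta_{\rm static}<\Delta_{\rm spinodal}$.*

*For $\Delta>\Delta_{\rm static}$, parts (i)–(iii) also hold in the pure noise model, and in particular for the Potts glass (2).*

The proof is in Appendix D. For $r\ge5$, the Potts glass (2) therefore has its dynamical transition at $\beta_d=\Delta_{\rm spinodal}^{-1/2}$, strictly before its static transition.

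For $r=3,4$ it is known that $\mathcal M(x)<x/r^2$ [25, 26]. The two thresholds then coincide at $1/r^2$, and part (i) shows that there are no clusters at any higher noise level.

## IV. Conclusions and perspectives

The largest fixed point of state evolution gives the weight of the state that contains the signal. When it is a strict local maximum of $\Phi$, it also gives the plateau of the equilibrium dynamics. For the dense block model, the noise level at which it becomes nontrivial is exactly the onset of clustering.

Several questions remain. Fast decorrelation from equilibrium does not imply fast mixing from an arbitrary start, which we do not prove. We have no result at $\Delta=\Delta_{\rm spinodal}$, or on the rate at which the relaxation time diverges there. Indefinite $K$, which includes the $UV^\top$ model, would need a substitute for the interpolation in Appendix A.

## References

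[1] T. Lesieur, F. Krzakala, L. Zdeborová, "MMSE of probabilistic low-rank matrix estimation: Universality with respect to the output channel," arXiv:1507.03857.

[2] J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, L. Zdeborová, "Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula," NIPS, 2016.

[3] M. Lelarge, L. Miolane, "Fundamental limits of symmetric low-rank matrix estimation," *Probab. Theory Relat. Fields*, 2019.

[4] F. Krzakala, J. Xu, L. Zdeborová, "Mutual information in rank-one matrix estimation," ITW, 2016.

[5] D. Fu, C. Jones, Y. Sohn, A. S. Wein, "Degree-$o(n)$ optimality of approximate message passing," arXiv:2611.35830.

[6] D. Gross, I. Kanter, H. Sompolinsky, "Mean-field theory of the Potts glass," *Phys. Rev. Lett.*, 1985.

[7] T. Kirkpatrick, P. Wolynes, "Stable and metastable states in mean-field Potts and structural glasses," *Phys. Rev. B*, 1987.

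[8] F. Caltagirone, G. Parisi, T. Rizzo, "Dynamical critical exponents for the mean-field Potts glass," *Phys. Rev. E*, 2012.

[9] S. Franz, G. Parisi, "Recipes for metastable states in spin glasses," *J. Physique I*, 1995.

[10] F. Krzakala, L. Zdeborová, "On melting dynamics and the glass transition. II," *J. Chem. Phys.*, 2011.

[11] G. Ben Arous, A. Jagannath, "Shattering versus metastability in spin glasses," *Comm. Pure Appl. Math.*, 2024.

[12] A. El Alaoui, A. Montanari, M. Sellke, "Shattering in pure spherical spin glasses," *Comm. Math. Phys.*, 2025.

[13] D. Gamarnik, A. Jagannath, E. Kızıldağ, "Shattering in the Ising pure $p$-spin model," arXiv preprint, 2023.

[14] A. El Alaoui, "Near-optimal shattering in the Ising pure $p$-spin and rarity of stable local optima," arXiv preprint, 2024.

[15] A. Auffinger, A. El Alaoui, M. Sellke, "On the discontinuous breaking of replica symmetry and shattering in mean-field spin glasses," arXiv preprint, 2025.

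[16] A. Montanari, G. Semerjian, "Rigorous inequalities between length and time scales in glassy systems," *J. Stat. Phys.*, 2006.

[17] A. El Alaoui, F. Krzakala, "Estimation in the spiked Wigner model: A short proof of the replica formula," ISIT, 2018.

[18] E. Bolthausen, "A Morita type proof of the replica-symmetric formula for SK," in *Statistical Mechanics of Classical and Disordered Systems*, 2019.

[19] E. Subag, "Free energy landscapes in spherical spin glasses," *Duke Math. J.*, 2024.

[20] D. Achlioptas, A. Coja-Oghlan, "Algorithmic barriers from phase transitions," FOCS, 2008.

[21] G. Calinescu, H. Karloff, Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, 2005.

[22] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[23] M. Payaró, D. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

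[24] C. Gerbelot, R. Berthier, "Graph-based approximate message passing iterations," *Inf. Inference*, 2023.

[25] A. Sly, "Reconstruction for the Potts model," *Ann. Probab.*, 2011.

[26] E. Mossel, A. Sly, Y. Sohn, "Exact phase transitions for stochastic block models and reconstruction on trees," arXiv:2212.03362.

## Appendix A

We first prove Theorem 1 for the Hamiltonian
$$H(\sigma)=\tfrac12\langle\sigma,J\sigma\rangle+\frac{\lambda n}2\|R(\sigma,X)\|^2-\frac{\lambda n}4\|R(\sigma,\sigma)\|^2.\tag{6}$$
Here $J$ is a symmetric Gaussian matrix independent of $X$, with variance $\lambda/n$ off the diagonal and $2\lambda/n$ on it. For the Gaussian channel, (1) and (6) differ w.o.p. by at most $\delta n$, uniformly in $\sigma$, for every $\delta>0$. Other channels are treated at the end of Appendix B.

We need part (a) in a slightly more general form.

**Lemma 5.** *Let the rows have priors $P_i$, finitely supported in a fixed ball, with associated functions $\mathcal Z_i$ and $\psi_i$. Suppose that $\frac1n\sum_i\psi_i\to\bar\psi$ pointwise. Then Theorem 1(a) holds for (6), with $\bar\psi$ in place of $\psi$.*

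*Proof.* Overlaps are bounded. By a finite covering it suffices to bound the contribution $Z_R$ of the configurations with $\|R(\sigma,X)-R\|\le\varepsilon$, for one $R\in\mathcal R$. For these configurations,
$$\frac{\lambda n}2\|R(\sigma,X)\|^2\le\lambda\sum_i\sigma_i\cdot Rx_i-\frac{\lambda n}2\|R\|^2+\frac{\lambda n\varepsilon^2}2 .$$
Substitute this bound and drop the constraint. Put $A=\lambda(RR^\top)^{1/2}$, and let $\phi(s)$ be the expected log partition function, given $X$, of
$$\frac{\sqrt s}2\langle\sigma,J\sigma\rangle-\frac{s\lambda n}4\|R(\sigma,\sigma)\|^2+\sum_i\Big[\lambda\sigma_i\cdot Rx_i+\sqrt{1-s}\,\sigma_i\cdot A^{1/2}\zeta_i-\frac{1-s}2\sigma_i\cdot A\sigma_i\Big].$$
If $R_{12}$ is the overlap of two Gibbs samples, Gaussian integration by parts gives
$$\phi'(s)=n\,\mathbb E\Big[\tfrac12\langle A,R_{12}\rangle-\tfrac\lambda4\|R_{12}\|^2\Big]\le\frac{n\|A\|^2}{4\lambda}=\frac{\lambda n}4\|R\|^2 .$$
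Therefore
$$\mathbb E[\log Z_R\mid X]\le\sum_i\mathbb E_\zeta\log\mathcal Z_i(A,\lambda Rx_i+A^{1/2}\zeta)-\frac{\lambda n}4\|R\|^2+\frac{\lambda n\varepsilon^2}2 .$$

Write $R=O|R|$ with $O$ orthogonal. When $x_i\sim P_i$, the field $B=\lambda Rx_i+A^{1/2}\zeta$ has density $\mathcal Z_i(\lambda|R|,O^\top B)$ with respect to $\mathcal N(0,A)$. The function $\mathcal Z_i(A,B)$ is another probability density with respect to that law. By nonnegativity of relative entropy, the $i$th summand has mean at most $\psi_i(\lambda|R|)$.

The summands are independent and bounded, so Hoeffding's inequality applies. Finally, $\log Z_R$ is $O(\sqrt n)$-Lipschitz in the standardized entries of $J$, and Gaussian concentration completes the proof. ∎

## Appendix B

We prove Theorem 1(b), first for (6). Take any deterministic sequence $X$ whose empirical row distribution tends to $P$. It suffices to show that $\frac1n\log Z_k\ge k\Phi(Q)-\delta$ with probability tending to one. The bound is then uniform over empirical distributions close enough to $P$, and Gaussian concentration makes the probability overwhelming.

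**Step 1: a center for the state.** Put $A=\lambda Q$ and $V=\mathbb Ev=\rho-Q$. With $f$ applied row by row, define
$$B^0=XA+\zeta A^{1/2},\qquad m^j=f(A,B^j),\qquad B^{j+1}=XA+Jm^j-\lambda m^{j-1}V,$$
where $m^{-1}=0$ and $\zeta$ is an independent standard Gaussian matrix.

We use the state evolution theorem for Lipschitz matrix-valued iterations [24]. For fixed $j$, the empirical law of the rows of $(X,B^0,\dots,B^{j+1})$ converges in probability, together with its second moments, to that of $(x,Ax+h^0,\dots,Ax+h^{j+1})$. The $h$'s are centered jointly Gaussian vectors independent of $x$, the vector $h^0$ is independent of the others, and
$$\mathbb E\,h^{j+1}(h^{l+1})^\top=\lambda\,\mathbb E\,m^j(m^l)^\top.$$
Because $Q$ is a fixed point, every $h^j$ has covariance $A$.

Define $\Gamma_j$ by $\lambda\Gamma_j=\mathbb E\,h^j(h^{j+1})^\top$, so that $\Gamma_0=0$. We claim that $\Gamma_j\to Q$.

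If $0\preceq\Gamma_j\preceq Q$, then $h^j$ and $h^{j+1}$ consist of a common part $\omega\sim\mathcal N(0,\lambda\Gamma_j)$ and two independent remainders. Hence $\Gamma_{j+1}$ is the second moment matrix of $\mathbb E[f\mid x,\omega]$, and it lies between $0$ and $Q$. This recursion is continuous, and it is monotone by conditional Jensen. So $\Gamma_j$ increases to a limit $Q-D$ with $D\succeq0$.

At the limit, $D=\mathbb E\operatorname{Cov}(f\mid x,\omega)$ and the remainder has covariance $\lambda D$. Since $\partial_Bf=v$, the Gaussian Poincaré inequality for $D^{1/2}f$ gives
$$\|D\|^2\le\lambda\,\mathbb E\operatorname{Tr}(DvDv).$$
By dominance, the second derivative of $\theta\mapsto\Phi(Q+\theta D)$ at $0$ is nonpositive. By (3), this is the reverse inequality. Equality in the Poincaré inequality forces $D^{1/2}f$ to be affine in the remainder. It is bounded, so it is constant in the remainder, and $\|D\|^2=0$. This proves the claim.

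**Step 2: expansion around the center.** Fix $j\ge1$, write $m=m^j$ and $B=B^j$, and condition on $B^0,\dots,B^{j+1}$. Let $\Pi$ project onto the columns of $m^0,\dots,m^j$. The conditioning reveals only the products of $J$ with these columns, each chosen from earlier products. So there is a copy $J'$ of $J$, independent of the conditioning, such that
$$(I-\Pi)(J-J')(I-\Pi)=0.$$

Let $\pi=\bigotimes_i\pi_i$, where $\pi_i(s)\propto P(s)e^{B_i\cdot s-s\cdot As/2}$. Under $\pi$, the rows of $z=\sigma-m$ are independent, centered and bounded. By Chebyshev's inequality there is a set $\mathcal A$, determined by the conditioning and with $\pi(\mathcal A)\to1$, on which

- $\|\Pi z\|^2$, $\langle z,B\rangle$ and $\langle z,Jm\rangle$ are $o(n)$;
- $R(z,X)$, $R(z,m)$ and $R(z,z)-V$ are $o(1)$.

On $\mathcal A$ we have $R(\sigma,X)\to Q$ and $R(\sigma,\sigma)\to\rho$. The operator norms of $J$ and $J'$ are bounded w.o.p., so also $\langle z,Jz\rangle=\langle z,J'z\rangle+o(n)$.

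State evolution and Gaussian integration by parts give
$$\tfrac1n\langle B,m\rangle\to\langle A,\rho\rangle,\qquad\tfrac1n\langle m,Jm\rangle\to2\lambda\langle V,\Gamma_j\rangle,\qquad\tfrac1n\sum_i\log\mathcal Z(A,B_i)\to\psi(A).$$
Consequently, on $\mathcal A$,
$$\sum_i\log\frac{P(\sigma_i)}{\pi_i(\sigma_i)}=n\Big[\psi(A)-\tfrac12\langle A,\rho\rangle\Big]+o(n).$$
Add (6) and use $\rho=Q+V$. Uniformly on $\mathcal A$,
$$H(\sigma)+\sum_i\log\frac{P(\sigma_i)}{\pi_i(\sigma_i)}=n\big[\Phi(Q)-\lambda\langle V,Q-\Gamma_j\rangle\big]+H'(z)+o(n),\tag{7}$$
where
$$H'(z)=\tfrac12\langle z,J'z\rangle-\frac{\lambda n}4\|R(z,z)\|^2 .$$

Let $Z'=\int e^{H'}d\pi$. Let $Z'_k$ be the part of $(Z')^k$ that comes from tuples in $\mathcal A^k$ with $\|R(z^a,z^b)\|\le\varepsilon/2$ for $a\ne b$. For large $n$, these tuples contribute to $Z_k(Q,\varepsilon)$. By (7) and Step 1, it remains to show that $\log Z'_k\ge-o(n)$ in probability, and then to take $j$ large.

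**Step 3: the fluctuations are an undetectable planted problem.** The variable $Z'$ is exactly the likelihood ratio of an auxiliary problem: draw $z^*$ from $\pi$ and add $\lambda z^*z^{*\top}/n$ to $J'$. Its posterior has the form (6), with the centered laws $\pi_i$ as priors.

Independent Gaussian observations with matrices $A$ and $\lambda D$ combine into one with matrix $A+\lambda D$. By state evolution and orthogonality of martingale increments, the averaged function $\bar\psi$ of the centered priors satisfies
$$\nabla\bar\psi(\lambda D)=\tfrac12\big(T(Q+D)-Q\big).$$
Integrating, we obtain
$$\bar\psi(\lambda D)-\frac\lambda4\|D\|^2=\Phi(Q+D)-\Phi(Q).\tag{8}$$
By dominance, this is negative for every $D\succeq0$ other than $0$.

Apply Lemma 5 to the auxiliary problem. With probability tending to one, $Z'\le e^{o(n)}$, and the part of $Z'$ with $\|R(z,z^*)\|>\varepsilon/2$ is at most $e^{-cn}$. Also $Z'\ge e^{-\sqrt n}$ with probability at least $1-e^{-\sqrt n}$, because $Z'$ is the likelihood ratio.

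Each posterior sample has marginal law $\pi$, and each pair of samples has the law of $(z,z^*)$. It follows that $Z'_k\ge\frac12(Z')^k\ge\frac12e^{-k\sqrt n}$ with planted probability tending to one.

Since $Z'\le e^{o(n)}$, the event $\{Z'_k\ge\frac12e^{-k\sqrt n}\}$ has probability at least $e^{-o(n)}$ under the original law of $J'$. The function $\log Z'_k$ is $O(\sqrt n)$-Lipschitz in standard Gaussian variables. Concentration therefore gives $\log Z'_k\ge-o(n)$ in probability. This proves Theorem 1 for (6).

**Other channels.** Suppose that $g$ has three bounded derivatives, and condition on $X$. Write $w_{ij}=\sigma_i\cdot\sigma_j/\sqrt n$, and let $\lambda_n\to\lambda$ be the Fisher information. Taylor expansion gives
$$H(\sigma)=\sum_{i<j}\Big[w_{ij}S_{ij}+\tfrac12w_{ij}^2\,\partial_w^2g(Y_{ij},0)\Big]+O(\sqrt n),$$
with
$$\mathbb ES_{ij}=\lambda_nW_{ij}+O(1/n),\qquad\operatorname{Var}S_{ij}=\lambda+o(1),\qquad\mathbb E\,\partial_w^2g(Y_{ij},0)=-\lambda+o(1).$$
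By Hoeffding's inequality and a union bound over $\sigma$, replacing $\partial_w^2g$ by $-\lambda$ changes $H$ by at most $\delta n$, except with probability $e^{-cn^2}$.

Up to $o(n)$, what remains is (6) with bounded independent centered entries in place of Gaussian ones. The logarithm of any restricted partition function of $k$ replicas has derivatives of order $l\le3$ bounded by $O(n^{-l/2})$ in each score. Lindeberg replacement therefore changes its mean by $o(n)$. It is also convex and $O(\sqrt n)$-Lipschitz, so Talagrand's inequality gives exponential concentration. Theorem 1 follows for every admissible channel. ∎

**Pure noise.** Suppose that $\Phi\le0$. The density of the planted law of $(X,Y)$ with respect to the pure noise law is $Z$. By Theorem 1(a), $e^{-\delta n}\le Z\le e^{\delta n}$ with planted probability tending to one. This event has pure noise probability at least $\frac12e^{-\delta n}$.

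As $\delta$ is arbitrary, concentration of $\log Z$ shows that $Z\ge e^{-\delta n}$ w.o.p. under pure noise, for every $\delta>0$. Thus every event that holds w.o.p. in the planted model also holds w.o.p. under pure noise. In particular, Theorem 1 transfers.

## Appendix C

We prove Theorem 2(a). Let $\mathsf P_t$ be the Glauber semigroup. For a tensor $F\in(\mathbb R^d)^{\otimes p}$ put
$$\varphi(X)=\langle F,x_1\otimes\dots\otimes x_p\rangle,\qquad a_n(t)=\mathbb E\,\varphi(X(0))\varphi(X(t)).$$
By reversibility, $a_n$ is nonnegative and nonincreasing. By exchangeability of the rows,
$$a_n(t)=\mathbb E\langle F,R(X(0),X(t))^{\otimes p}F\rangle+O(1/n).\tag{9}$$

Say that $Q\succeq0$ is a *ceiling* if, for all $p$, all $F$ and all admissible channels with the given $\lambda$,
$$\lim_{t\to\infty}\limsup_{n\to\infty}a_n(t)\le\langle F,Q^{\otimes p}F\rangle .$$
The matrix $\rho$ is a ceiling, since $a_n(t)\le a_n(0)$.

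**Lemma 6.** *If $Q$ is a ceiling, so is $T(Q)$.*

Given the lemma, iteration shows that $Q^+$ is a ceiling. Take $F=I^{\otimes k}$, with $I$ viewed as a tensor of order two. Then (9) gives $\limsup_n\mathbb E\,C(t_n)^k\le\|Q^+\|^{2k}$ for every $k$. Markov's inequality, with $k\to\infty$, proves Theorem 2(a).

*Proof of Lemma 6.* Remove the first $p$ sites and call the remaining system $(X',Y')$. After rescaling $w$ by $\sqrt{1-p/n}$, it is again a model with an admissible channel and the same $\lambda$. Implicit constants below may depend on $p$ and $F$.

*Step 1: slow observables are also slow for the cavity dynamics.* Let $u=\mathsf P_t\varphi$, a bounded function of the configuration and of $Y$. The spectral theorem gives
$$\mathbb E\,|u(X(s))-u(X)|^2\le\frac st\,\mathbb E\varphi^2.\tag{10}$$

Define a second process $\widetilde X$, also started at $X$. Its first $p$ rows are resampled from $P$ at rate one. Its other rows follow the Glauber dynamics $X'(\cdot)$ of $\mu_{Y'}$.

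The relative entropy of its path on $[0,s]$ with respect to the true path is at most the time integral, along $\widetilde X$, of the summed relative entropies of the single-site updates. These are bounded as follows.

- At a site $j>p$, the two updates differ by a tilt of size $O\big(n^{-1/2}\sum_{a\le p}(1+|S_{aj}|)\big)$. The relative entropy is at most a constant times the square of this size. The sum over $j$ has mean $O(1)$.
- At a site $a\le p$, it is $O\big(1+\|n^{-1/2}\sum_{j\ne a}S_{aj}\tilde x_j\|\big)$. Given $X$, the process $\widetilde X$ is independent of these scores. This term also has mean $O(1)$.

The averaged path relative entropy is therefore $O(s)$, uniformly in $n$. An event of probability $\alpha$ for the true process has probability at most $O(1+s)/\log(1/\alpha)$ for $\widetilde X$. With (10), this shows that for each fixed $s$,
$$\lim_{t\to\infty}\limsup_n\mathbb E\,|u(\widetilde X(s))-u(X)|^2=0 .$$

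Except with probability $pe^{-s}$, the first $p$ rows of $\widetilde X(s)$ are fresh samples from $P$. Let $\mathcal F$ be any $\sigma$-field that contains $Y$, $X'(s)$ and these fresh samples. Then $u(X)$ is close in $L^2$ to an $\mathcal F$-measurable variable. We also have $a_n(t)=\mathbb E\varphi u$ and $\mathbb Eu^2=a_n(2t)\le a_n(t)$. Cauchy–Schwarz gives
$$\lim_{t\to\infty}\limsup_na_n(t)\le\limsup_n\mathbb E\big[\mathbb E[\varphi\mid\mathcal F]^2\big]+O(e^{-s/2}).\tag{11}$$

*Step 2: the overlap in the cavity.* Choose a number uniformly from $\{0,\dots,L-1\}$ and reveal that many uniformly chosen rows of $X'$. Let $\mathcal F'$ be generated by these rows, $Y'$ and $X'(s)$. Let $\nu$ be the law of $X'$ given $\mathcal F'$, let $m$ be its mean, and put $\widehat Q=R(m,m)$.

The chain rule bounds the average conditional mutual information of two random rows by $\log|\mathcal X|/L$ [22]. By Pinsker's inequality, two samples from $\nu$ satisfy
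$$\mathbb E\|R(\sigma^1,\sigma^2)-\widehat Q\|^2=O(L^{-1/2}).\tag{12}$$

Without the revealed rows, reversibility would give $(\sigma^1,\sigma^2)$ the law of $(X'(0),X'(2s))$. Apply the ceiling property with $F=e^{\otimes2k}$, for a fixed vector $e$, and let $k\to\infty$. For that law, the probability that $e\cdot Re>e\cdot Qe+\delta$ vanishes as $n\to\infty$ and then $s\to\infty$.

Revealing the rows multiplies the law of the pair by a density that is at most the inverse conditional probability of the revealed values. This inverse exceeds $M$ with probability at most $|\mathcal X|^L/M$. So the same conclusion holds with the rows revealed, for each fixed $L$. Using (12) and a finite net of unit vectors $e$, we obtain
$$\lim_{L\to\infty}\limsup_{s\to\infty}\limsup_n\mathbb P\big(\widehat Q\not\preceq Q+\delta I\big)=0.\tag{13}$$

*Step 3: adding the $p$ sites back.* Let $\mathcal F$ be generated by $\mathcal F'$, $Y$ and the fresh samples. Given $\mathcal F'$, the rows $x_1,\dots,x_p$ are independent with law $P$. The observations among these $p$ sites are within $o(1)$ of pure noise in total variation.

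The observations joining them to the cavity have density $\int\Lambda(\sigma)\,\nu(d\sigma)$ with respect to pure noise, where
$$\Lambda(\sigma)=\prod_{a\le p<j}\exp g\big(Y_{aj},x_a\cdot\sigma_j/\sqrt n\big).$$
Write $\mathbb E_0$ for expectation under pure noise. Uniformly over matrices with bounded rows,
$$\mathbb E_0\,\Lambda(\sigma)\Lambda(\tau)=\exp\Big(\lambda\sum_{a\le p}x_a\cdot R(\sigma,\tau)x_a+o(1)\Big).\tag{14}$$
Expand the squared $L^2$ distance between $\int\Lambda\,d\nu$ and $\Lambda(m)$. By (12) and (14), its mean vanishes as $n\to\infty$ and then $L\to\infty$, uniformly in $s$. We may therefore replace $X'$ by the known matrix $m$, at a vanishing cost in total variation and hence in the Bayes risk for $\varphi$.

After this replacement the $p$ sites are independent. The log likelihood of a value $y\in\mathcal X$ at site $a$ is, up to an error that vanishes in probability,
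$$y\cdot B_a-\tfrac\lambda2\,y\cdot\widehat Qy,\qquad B_a=n^{-1/2}\sum_{j>p}S_{aj}m_j .$$
By the central limit theorem, $B_a$ is asymptotically $\mathcal N(\lambda\widehat Qx_a,\lambda\widehat Q)$. Up to the same vanishing errors,
$$\mathbb E\big[\mathbb E[\varphi\mid\mathcal F]^2\big]=\mathbb E\langle F,T(\widehat Q)^{\otimes p}F\rangle .$$

Both $T$ and tensor powers preserve the order of positive semidefinite matrices. Combine this with (11) and (13), and let $s\to\infty$, then $L\to\infty$, then $\delta\to0$. ∎

**Pure noise.** Assume that $\Phi<0$ away from $0$. By the transfer in Appendix B, the empirical law of $X$ tends to $P$, so $\rho$ is again a ceiling. By the same transfer and Theorem 1(a), two samples from $\mu_{Y'}$ have overlap tending to $0$.

Let $Z_{\rm cav}$ be the partition function of $\mu_{Y'}$. The ratio $Z/Z_{\rm cav}$ has mean one. Computing as in (14), with two independent values of $(x_1,\dots,x_p)$, shows that its second moment tends to one.

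Hence the pure noise law is within $o(1)$ in total variation of the following law: draw $(X',Y')$ from the pure noise model, and then plant the first $p$ sites and their observations. Under this law (10) holds up to $o(1)$, and Steps 1–3 apply unchanged. This proves Theorem 2(a) under pure noise.

## Appendix D

This appendix uses only Theorem 1, Theorem 2(a), the fact that $X$ has law $\mu_Y$ given $Y$, and the fact that $Z\ge e^{-\delta n}$ w.o.p. It therefore applies to pure noise as well, and completes the proof of Proposition 3.

By Markov's inequality, a property of $(X,Y)$ that holds w.o.p. fails, w.o.p. in $Y$, only on a set of exponentially small $\mu_Y$-weight. We use this repeatedly.

### From a free energy barrier to clusters

A *trap* is a dominant fixed point $Q$ together with a relatively open subset $\Omega\ni Q$ of the positive semidefinite cone, such that $\Phi\le\Phi(Q)$ on $\Omega$ and $\Phi<\Phi(Q)$ on its relative boundary $\partial\Omega$.

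Fix $k$ and $\varepsilon>0$. For a configuration $\tau$, let $N(\tau)$ be the set of tuples $(\sigma^1,\dots,\sigma^k)$ such that
$$\|R(\sigma^a,\sigma^b)-Q\|\le\varepsilon\quad(a\ne b),\qquad|R(\sigma^a,\tau)|\in\Omega\quad\text{for all }a .$$

**Lemma 7.** *For every trap, $k$ and $\varepsilon$, there is $c>0$ such that w.o.p. some family of sets has properties 1 and 2 of a $c$-clustering, and each set has a tuple, its center, that belongs to $N(\tau)$ for all its members $\tau$.*

*Proof.* Choose $\gamma,\theta>0$ such that $\Phi\le\Phi(Q)-2\gamma$ within distance $\theta$ of $\partial\Omega$. Choose $\eta>0$ such that changing $\eta n$ rows of $\tau$ moves $|R(\sigma,\tau)|$ by at most $\theta$. Let $N^+(\tau)$ and $N^-(\tau)$ be the union and the intersection of $N(\tau')$ over all $\tau'$ within Hamming distance $\eta n$ of $\tau$.

Consider a tuple in $N^+(X)\setminus N^-(X)$. Each $|R(\sigma^a,X)|$ lies in $\Omega$ or within $\theta$ of $\partial\Omega$, and at least one lies within $\theta$ of $\partial\Omega$. By Theorem 1(a), such tuples contribute at most $k\exp\{n(k\Phi(Q)-2\gamma+k\delta)\}$ to $Z^k$.

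By Theorem 1(b), used with a smaller $\varepsilon$ if necessary, $N(X)$ contributes at least $\exp\{n(k\Phi(Q)-\delta)\}$. Taking $\delta$ small, we get w.o.p.
$$\mu_Y^{\otimes k}\big(N^+(X)\setminus N^-(X)\big)\le e^{-\gamma n}\,\mu_Y^{\otimes k}\big(N^+(X)\big).\tag{15}$$

Draw an infinite independent sequence of tuples from $\mu_Y^{\otimes k}$. The center of $\tau$ is the first tuple that lies in $N(\tau)$. Call $\tau$ *interior* if the first tuple in $N^+(\tau)$ lies in $N^-(\tau)$. In that case every configuration within distance $\eta n$ of $\tau$ has the same center.

By (15), $X$ is interior w.o.p. So, w.o.p. in $Y$, some realization of the sequence leaves exponentially small weight outside the interior points. Group the interior points by their centers. Different groups are more than $\eta n$ apart. ∎

### From clusters to slow dynamics

Put $\Xi(\tau)=\tau\tau^\top/n$, so that $\langle\Xi(\sigma),\Xi(\tau)\rangle=\|R(\sigma,\tau)\|^2$. Let $\Xi_{\mathcal C}$ be the $\mu_Y$-average of $\Xi$ over a set $\mathcal C$. Then $\|\Xi_{\mathcal C}\|^2$ is the mean squared overlap that appears in property 3.

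Let $q=\inf_{U\in\Omega}\|U\|$. For a set in Lemma 7, or any nonempty subset of it, pair $\Xi_{\mathcal C}$ with the average $\frac1k\sum_a\Xi(\sigma^a)$ over its center. Cauchy–Schwarz gives
$$\|\Xi_{\mathcal C}\|^2\ge\frac{q^4}{(\|Q\|+\varepsilon)^2+O(1/k)}.\tag{16}$$
In particular, property 3 holds when $q>0$.

Now fix $Y$ and any family with properties 1 and 2. By stationarity, the dynamics visits the complement of the family before time $t$ with probability at most $(1+nt)e^{-cn}$. Otherwise it stays in one set.

Let $\Theta$ equal $\Xi_{\mathcal C}$ on each set $\mathcal C$ and $0$ elsewhere. For $t\le e^{cn/2}$ we have $\mathsf P_{t/2}\Theta=\Theta+o(1)$ in $L^2(\mu_Y)$. With norms and inner products taken in that space,
$$\mathbb E[C(t)\mid Y]=\|\mathsf P_{t/2}\Xi\|^2\ge2\langle\Xi,\mathsf P_{t/2}\Theta\rangle-\|\Theta\|^2=\sum_{\mathcal C}\mu_Y(\mathcal C)\|\Xi_{\mathcal C}\|^2-o(1).\tag{17}$$

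**Proof of Theorem 2(b).** The case $Q^+=0$ follows from part (a). Otherwise, every small enough ball around $Q^+$ is a trap. Take the ball and $\varepsilon$ small and $k$ large. Then (16) and (17) give $\liminf_n\mathbb EC(t_n)\ge\|Q^+\|^2$. Since $C$ is bounded, this and part (a) imply convergence in probability. ∎

### Proof of Theorem 4

**Part (i).** Here $Q^+=0$, so Theorem 2(a) gives the first claim. On the event that a $c$-clustering exists, (17) gives $\mathbb E[C(n)\mid Y]\ge c-o(1)$. Since $\mathbb EC(n)\to0$, this event has vanishing probability.

**Part (ii).** Choose $b>0$ with $\mathcal M(b/\Delta)>b$, and let $\Omega_b=\{U\succ bI/r\}$. By monotonicity, $T$ maps the closure of $\Omega_b$ into $\Omega_b$. By (4), every maximizer of $\Phi$ on that closure is a fixed point, and so lies in $\Omega_b$. A maximizer of largest trace is dominant, and with $\Omega_b$ it forms a trap. Lemma 7, (16) and (17) now give the clustering and the lower bound on $\mathbb EC(t)$.

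If $\Delta$ is regular, take $b$ just below $b_{\rm far}$. The iterates of $T$ from $bI/r$ then increase to $Q^+$. Hence $Q^+$ is the only fixed point in $\Omega_b$, and it is the unique maximizer there. Theorem 2(b) applies, with $\|Q^+\|^2=(r-1)b_{\rm far}^2/r^2$.

**Part (iii).** In the variable $A=\lambda Q$ we have $\Phi=\psi(A)-\Delta\|A\|^2/4$. Thus $\Delta>\Delta_{\rm static}$ implies $\Phi<0$ away from $0$.

Let $\alpha>0$ be the right side of (16). By Theorem 1(a), we may delete a set of exponentially small weight so that every remaining $\tau$ satisfies
$$\mu_Y\{\sigma:\|R(\sigma,\tau)\|^2\ge\alpha/2\}\le e^{-c'n}.$$
For the Potts prior, $\|R\|\le1$. By (16), at least a fraction $\alpha/2$ of the pairs in a remaining cluster have $\|R\|^2\ge\alpha/2$. Each cluster therefore has weight at most $2e^{-c'n}/\alpha$.

Now let $\Delta$ be regular. Then $\Sigma>0$, because $Q^+\ne0$. Equation (5) follows from Theorem 1, since $Q^+$ maximizes $\Phi$ on $\Omega_b$ and $|\log Z|\le\delta n$ w.o.p. for every $\delta>0$.

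For the sharper bound on the weights, apply Lemma 7 with a small ball around $Q^+$, small $\varepsilon$ and large $k$. Delete the configurations that violate (5) when put in place of $X$. Fix a cluster, and let $m=\frac1k\sum_a\sigma^a$ be the average of its center. Then $R(m,m)=Q^++O(\varepsilon+1/k)$.

The columns of the matrices $(\sigma^a-m)/\sqrt n$ have a Gram matrix of operator norm $O(1+k\varepsilon)$. For each member $\tau$, some index $a$ therefore satisfies $\|R(\sigma^a-m,\tau)\|^2=O(\varepsilon+1/k)$. So $|R(m,\tau)|$ is as close to $Q^+$ as we wish.

Write $\tau=\tau_\parallel+\tau_\perp$, where $\tau_\parallel$ is the projection onto the columns of $m$. Since $Q^+$ is a positive multiple of the identity, $R(\tau_\parallel,\tau_\parallel)$ is also close to $Q^+$.

We claim that, for a constant $L$, any $L$ members include a pair with $|R(\tau,\tau')|\succ bI/r$. By pigeonhole, many of them have almost the same parallel part. Color a pair of these by a unit vector $e$ from a fine net whenever $e\cdot R(\tau_\perp,\tau'_\perp)e<-\varepsilon$. A large monochromatic set would give $\|\sum\tau_\perp e\|^2<0$. By Ramsey's theorem, some pair is uncolored. For that pair the symmetric part of $R(\tau,\tau')$ exceeds $bI/r$, so all its singular values exceed $b/r$. This proves the claim.

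Sampling $L$ members independently shows that at least a fraction $L^{-2}$ of the pairs in the cluster have this property. By (5), the cluster has weight at most $L^2e^{-n(\Sigma-\delta)}$. As $\delta$ is arbitrary, part (iii) follows.

**Part (iv).** We use the expansion [1, 25]
$$\mathcal M(x)=\frac x{r^2}+\frac{(r-4)x^2}{2r^4}+O(x^3).$$
For $r\ge5$ it gives $\Delta_{\rm spinodal}>1/r^2$. By (3),
$$\Phi(U)=\frac\lambda4\Big(\frac\lambda{r^2}-1\Big)\|U\|^2+o(\|U\|^2).$$
So there are $a,\gamma>0$ such that, for all $\Delta$ near $\Delta_{\rm spinodal}$, we have $\Phi\le0$ on $\{\|U\|\le2a\}$ and $\Phi\le-\gamma$ on the shell $\{a\le\|U\|\le2a\}$.

Suppose that $\Delta_{\rm static}\ge\Delta_{\rm spinodal}$. Then $\Phi$ takes a positive value for every $\Delta<\Delta_{\rm spinodal}$. By compactness, there is $U_0$ with $\|U_0\|\ge2a$ and $\Phi(U_0)\ge0$ at $\Delta_{\rm spinodal}$.

Given $\varepsilon>0$, take $\Delta$ slightly above $\Delta_{\rm spinodal}$, so that $\Phi(U_0)\ge-\varepsilon$. The iterates of $T$ from $U_0$ converge to $Q^+=0$. By (4), their free energies stay in $[-\varepsilon,0]$, and their steps have length at most $\sqrt{4\varepsilon/\lambda}$. For small $\varepsilon$, some iterate must land in the shell, where $\Phi\le-\gamma<-\varepsilon$. This contradiction proves part (iv). ∎
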